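# Histograms with bin length given by the maximal spacing: necessary and sufficient conditions for strong $L_1$ consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines all densities on the plane for which the histogram of Jain and Murthy is strongly $L_1$ consistent. The bin length of this histogram along one axis is $n^c$ times the maximal spacing of the sample, and the other axis is cut into $\log_{10}n$ bins. Consistency was known for compactly supported densities whose marginal is regular and bounded away from zero. We give a necessary and sufficient condition, with no assumption on the density and with a general multiplier in place of $n^c$.

The main tool is a series test which decides whether the maximal spacing exceeds $r_n$ infinitely often. It holds for every distribution on the line and every nonincreasing sequence $r_n$, and so extends the upper class results of Devroye and Deheuvels. We also identify the one family of densities for which the histogram converges although its cells do not shrink. Sharp thresholds for beta and normal data and the exact rate for smooth densities follow.

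## 1 Introduction

Dependence between two variables is often measured by placing a grid on the data and computing the mutual information of the cell frequencies. In practice the grid is chosen from the same data. One then needs to know for which distributions the resulting histogram recovers the true density.

### 1.1 Consistency of the maximal spacing histogram

Jain and Murthy (2014) based their dependence index MIDI on a grid which is very cheap to compute. Its columns have width $n^cL_n$, where $0<c<1$ and $L_n$ is the largest distance between consecutive $x$ values. Its rows divide the range of the $y$ values into $\log_{10}n$ equal parts. Their main theorem states that this histogram is strongly $L_1$ consistent. The proof needs a compact support. It also needs the density of $X$ to be uniform, or to be continuous with a unique positive minimum near which it behaves like a power.

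This article replaces these hypotheses by an exact criterion. Let $Q$ be the quantile function of $X$. We prove that the histogram is strongly $L_1$ consistent **if and only if**

$$
\iint_{0<u<v<1}\exp\left(-\frac{t\,(v-u)}{(Q(v)-Q(u))^{1/c}}\right)\frac{du\,dv}{(v-u)^2}<\infty\qquad\text{for every }t>0, \tag{1}
$$

and either $Y$ has all exponential moments or the density belongs to an explicit family of step functions in $y$.

There are two difficulties. First, the known strong laws for $L_n$ cover only special densities or special rates, so a test valid for all distributions is needed. Second, shrinking cells are not necessary for consistency, so the exceptions must be classified.

Section 2 reviews earlier work and fixes the notation. Section 3 proves the series test (Theorem 1) and the consistency criterion (Theorem 2). Section 4 applies them to particular distributions, and Section 5 concludes. A summary table follows, and the two quoted theorems used in the proofs are stated in the appendix.

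## 2 Literature survey and definitions

### 2.1 Existing consistency results

Abou-Jaoude (1976) gave necessary and sufficient conditions for the consistency of histograms on nonrandom partitions. For data-dependent partitions, Lugosi and Nobel (1996) gave general sufficient conditions, one of which is that the cells shrink. Their theorem leaves the user to find out when a given rule has this property.

The closest result in spirit to ours is due to Broniatowski, Deheuvels and Devroye (1989). Under regularity conditions, they showed that the kernel estimate chosen by likelihood cross-validation is strongly $L_1$ consistent exactly when the sample extremes are strongly stable.

### 2.2 Existing limit results for maximal spacings

For uniform samples, Devroye (1981) and Deheuvels (1982) found the almost sure upper bounds for $L_n$ to every order of iterated logarithms. Deheuvels (1984) treated continuous densities with a positive minimum on a bounded interval. For continuous densities supported on an unbounded interval, he showed that $L_n\to0$ almost surely exactly when the extremes are strongly stable. Normal samples were studied by Deheuvels (1985).

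Limit distributions are given by Deheuvels (1986), Barbe (1992) and Antonik, Berred and Malov (2013). Janson (1987) studied spacings in several dimensions, and Penrose (2026) studied their record times. We know of no earlier upper class test for $L_n$ which applies to every distribution.

For the sample maximum, a universal series test is available from Robbins and Siegmund (1972) and Klass (1985), and it is the model for Theorem 1. The convergence half of our proof uses the refinement of the Borel–Cantelli lemma due to Barndorff-Nielsen (1961). The divergence half is a second moment argument in the manner of Kochen and Stone (1964). The new step is Lemma 2, whose bound does not depend on the distribution.

### 2.3 The estimate and the spacing series: Definitions

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, with law $\mu$, density $f$ and marginal densities $f_X,f_Y$. Let $\mu_n$ be the empirical measure of the first $n$ points, and let $X_{(i)}$, $Y_{(i)}$ be their order statistics. The $L_1$ norm is written $\|\cdot\|$. The letter $C$ denotes positive constants which may change from line to line.

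Fix positive numbers $a_n$ and positive integers $d_n$ such that

$$
a_n\text{ is nondecreasing},\qquad a_n\to\infty,\qquad \frac{a_n\log n}{n}\to0,\qquad \frac{d_n}{\log_{10}n}\to1. \tag{2}
$$

Put

$$
L_n=\max_{i<n}\,(X_{(i+1)}-X_{(i)}),\qquad h_n=a_nL_n,\qquad w_n=\frac{Y_{(n)}-Y_{(1)}}{d_n}.
$$

The lattices $X_{(1)}+h_n\mathbb Z$ and $Y_{(1)}+w_n\mathbb Z$ define a partition $\pi_n$ of the plane into rectangles, closed on the left and below. The histogram $f_n$ equals $\mu_n(R)/(h_nw_n)$ on each $R\in\pi_n$. The estimate of Jain and Murthy is the case $a_n=n^c$. The highest observation lies on a grid line. Counting it in the row below changes $f_n$ by $2/n$ in norm and affects none of the results.

Let $Q(u)=\inf\{x:P(X\le x)\ge u\}$. For $r\ge0$ define

$$
D(r)=\{(u,v):0<u<v<1,\ Q(v)-Q(u)>r\},
$$

$$
s_n(r)=n^2\iint_{D(r)}q\,e^{-nq}\,du\,dv .
$$

Here and below $q=v-u$.

We call $f$ **resonant** if, after replacing $Y$ by $-Y$ if necessary, there are $y_0\in\mathbb R$, $w>0$ and functions $g_k$ with $\int g_0>0$ such that

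$$
f(x,y)=\sum_{k\ge0}g_k(x)\,\mathbf 1\{y_0+kw\le y<y_0+(k+1)w\}\ \text{ a.e.},
\qquad P(Y>y_0+kw)^{1/k}\to\frac1{10}.
$$

An example is $f(x,y)=0.9\cdot10^{-\lfloor y\rfloor}$ on $[0,1]\times[0,\infty)$.

## 3 Proposed criteria for the maximal spacing and for consistency

### 3.1 A series test for the maximal spacing

In this subsection the law of $X$ is arbitrary and may have atoms. Let $r_n\ge0$ be nonincreasing, and write $D_n=D(r_n)$ and $s_n=s_n(r_n)$. We may take $X_i=Q(U_i)$, with the $U_i$ independent and uniform on $(0,1)$.

An *$n$-gap* is an open interval $(u,v)$ whose endpoints are consecutive points among $U_1,\dots,U_n$. It is *long* if $(u,v)\in D_n$. The event $A_n=\{L_n>r_n\}$ occurs exactly when there is a long $n$-gap.

Let $W_n$ be the total length of the long $n$-gaps. Then

$$
EW_n=n(n-1)\iint_{D_n}q(1-q)^{n-2}\,du\,dv .
$$

We always have $(1-q)^{n-2}\le e^2e^{-nq}$. For $q\le n^{-1/2}\le 1/2$ we also have $(1-q)^{n-2}\ge e^{-nq-nq^2}\ge e^{-1}e^{-nq}$. Hence

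$$
\tfrac14\left(s_n-n^2e^{-\sqrt n}\right)\le EW_n\le e^2s_n,\qquad n\ge4. \tag{3}
$$

**Lemma 1.** *If $\sum s_n<\infty$, then almost surely only finitely many $A_n$ occur.*

*Proof.* For $n\ge3$, let $B_n$ be the event that $U_n$ falls in an $(n-1)$-gap belonging to $D_n$. Then

$$
P(B_n)=(n-1)(n-2)\iint_{D_n}q(1-q)^{n-3}\,du\,dv\le e^3s_n .
$$

Since $D_{n-1}\subset D_n$, we have $A_{n-1}\setminus A_n\subset B_n$. So almost surely only finitely many of the events $A_{n-1}\setminus A_n$ occur.

A long $n$-gap has an endpoint $U_i$ which is neither the smallest nor the largest point. Deleting $U_i$ leaves a gap which contains $U_i$ and belongs to $D_n$. By exchangeability, $P(A_n)\le nP(B_n)\le e^3ns_n$. Thus $\liminf P(A_n)=0$, and almost surely infinitely many $A_n$ fail. If infinitely many also occurred, then $A_{n-1}\setminus A_n$ would occur infinitely often. ∎

For the converse we must control pairs of long gaps. When two gaps overlap substantially, we charge the pair to the gap for which the product of length and sample size is smaller.

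**Lemma 2.** *Let $Z_N=\sum_{n=4}^NW_n$ and $S_N=\sum_{n=4}^Ns_n$. Then $EZ_N^2\le C(S_N^2+S_N)$ for an absolute constant $C$.*

*Proof.* We have

$$
Z_N^2\le2\sum_{4\le m\le n\le N}\ \sum_{J,K}pq, \tag{4}
$$

where $J$ runs over the long $m$-gaps, $K$ runs over the long $n$-gaps, $p=|J|$ and $q=|K|$. Either $J\cap K=\emptyset$ or $K\subset J$.

Suppose that $J$ and $K$ have $\sigma\in\{0,1,2\}$ common endpoints. The indices of the $4-\sigma$ distinct endpoints can be chosen in at most $m^2n^{2-\sigma}$ ways. Every other $U_i$ must avoid $J\cup K$ if $i\le m$, and must avoid $K$ if $m<i\le n$. Hence the expected number of such pairs has density, in the $4-\sigma$ endpoints, at most

$$
e^4m^2n^{2-\sigma}\exp\bigl(-mp-nq+m|J\cap K|\bigr). \tag{5}
$$

For nested pairs write $K=(u,v)$ and $J=(u-x,v+y)$ with $x,y\ge0$, so that $p=q+x+y$. The three cases of (5) then combine into the measure

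$$
e^4n^2e^{-nq}\,du\,dv\,\rho(dx)\,\rho(dy),\qquad \rho(dx)=\frac mn\,\delta_0(dx)+me^{-mx}\,dx. \tag{6}
$$

We divide the pairs into five classes and bound the expected contribution of each to the double sum in (4).

*(i) $\sigma=0$ and $m|J\cap K|\le1$.* By (5), given $m$ and $n$ contribute at most $e^5s_ms_n$. The total is at most $e^5S_N^2$.

*(ii) $J\cap K=\emptyset$ and $\sigma=1$.* Given $K$, the gap $J$ is determined by its side and its length. Since $\int_0^\infty m^2pe^{-mp}dp=1$, given $m$ and $n$ contribute at most $2e^4s_n/n$. The total is at most $2e^4S_N$.

*(iii) $K\subset J$, $\sigma\ge1$ and $mq\le1$.* Here $x=0$ or $y=0$, and

$$
\iint_{xy=0}p\,\rho(dx)\rho(dy)\le\frac{2m}{n}\int\Bigl(\frac1m+x\Bigr)\rho(dx)\le\frac6n .
$$

By (6), the total is at most $6e^4S_N$.

*(iv) $K\subset J$, $mq>1$ and $mp\ge nq$.* Put $\xi=m(x+y)$. Then $\xi\ge(n-m)q$ and $p\le q(1+\xi)$. The integral of $p$ over these $x,y$ is therefore at most

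$$
q\,e^{-(n-m)q/2}\iint(1+\xi)e^{\xi/2}\rho(dx)\rho(dy)\le Cq\,e^{-(n-m)q/2}.
$$

Since $\sum_{k\ge0}qe^{-kq/2}\le3$, summing first over $m$ in (6) gives a total of at most $CS_N$.

*(v) $K\subset J$, $mq>1$ and $mp<nq$.* Condition on $U_1,\dots,U_m$ and fix $J$. Put $k=n-m$ and $\ell=\max(mp/n,\,1/m)$. The sum of $q$ over the relevant $K$ is at most the measure of the set of $z\in J$ which lie in an $n$-gap longer than $\ell$.

For such a $z$, one of $(z-\ell/2,z)$ and $(z,z+\ell/2)$ lies in $J$ and contains none of $U_{m+1},\dots,U_n$. This has conditional probability at most $2e^{-k\ell/2}$. If $k\le m$, then $\ell\ge p/2$. If $k>m$, then

$$
k\ell\ge\max\Bigl(\frac{mp}2,\frac km\Bigr)\ge\frac{mp}4+\frac k{2m}.
$$

The conditional expectation of $\sum_n\sum_Kq$ is thus at most

$$
2p\sum_{k\ge0}e^{-kp/4}+2p\,e^{-mp/8}\sum_{k\ge1}e^{-k/(4m)}\le10+8mp\,e^{-mp/8}\le C .
$$

Multiply by $p$ and sum over $J$ and $m$. By (3), the total is at most $C\,EZ_N\le CS_N$.

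The five classes cover all pairs. ∎

These two lemmas give the test.

**Theorem 1.** *For every distribution of $X$ and every nonincreasing sequence $r_n\ge0$,*

$$
P(L_n>r_n\text{ infinitely often})=
\begin{cases}0&\text{if }\sum_ns_n(r_n)<\infty,\\[2pt] 1&\text{if }\sum_ns_n(r_n)=\infty.\end{cases}
$$

*Proof.* The first case is Lemma 1. In the second case, (3) gives $EZ_N\ge S_N/5$ for large $N$. By Lemma 2 and the Paley–Zygmund inequality, $P(Z_N\ge S_N/10)$ stays bounded away from zero. So $\sum W_n=\infty$ with positive probability, and on this event infinitely many $A_n$ occur. The Hewitt–Savage zero-one law completes the proof. ∎

For uniform $X$ we have $s_n(r)\asymp(1+nr)e^{-nr}$ when $r\le1/2$. The test then gives the boundary $nr_n=\log n+2\log\log n+\log\log\log n+\cdots$ of Devroye and Deheuvels.

### 3.2 Separating the two axes

From now on $(X,Y)$ has a density. We begin with three elementary bounds on $L_n$.

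**Lemma 3.**

*(a) There is $\kappa>0$ such that almost surely $L_n\ge\kappa\log n/n$ for all large $n$.*

*(b) There is $\delta>0$ such that $P(L_n\ge Q(v)-Q(u))\ge\delta$ whenever $0<q=v-u\le\min(u,1-v,\delta)$ and $n=\lceil1/q\rceil$.*

*(c) If $Q$ is Lipschitz, then $L_n=O(\log n/n)$ almost surely.*

*Proof.* (a) Cut $[Q(1/4),Q(3/4)]$ into $2N$ equal intervals, where $N=\lceil2n/\log n\rceil$. At least $N$ of them have probability at most $1/(2N)$. Each of these is empty with probability at least $e^{-n/N}\ge n^{-1/2}$. By Theorem B, all of them are occupied with probability at most $(1-n^{-1/2})^N$, which is summable. Eventually there are observations on both sides of the whole interval, and (a) follows.

(b) As $q\to0$, the numbers of $U_i$ in $(u-q,u)$, $(u,v)$ and $(v,v+q)$ converge to independent Poisson variables with mean 1. If only the middle interval is empty, then $L_n\ge Q(v)-Q(u)$.

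(c) For a large constant $M$, all pairs in $D(M\log n/n)$ have $q>4\log n/n$. Hence $s_n(M\log n/n)\le n^{-2}$, and Theorem 1 applies. ∎

Let $\Pi^1_{\theta,h}$ be the operator on $L_1(\mathbb R^2)$ which averages in $x$ over the intervals of the lattice $\theta+h\mathbb Z$. Let $\Pi^2_{\theta,h}$ do the same in $y$. These operators are contractions, and operators acting on different axes commute.

**Lemma 4.** *Let $i\in\{1,2\}$, $\theta_n\in\mathbb R$ and $b_n>0$.*

*(a) If $b_n\to0$, then $\Pi^i_{\theta_n,b_n}f\to f$.*

*(b) If $\theta_n\to\theta$ and $b_n\to b\in(0,\infty)$, then $\Pi^i_{\theta_n,b_n}f\to\Pi^i_{\theta,b}f$.*

*(c) If $\Pi^i_{\theta_n,b_n}f\to f$, then $(b_n)$ is bounded, and for each positive limit point $b$ there is $\theta$ with $\Pi^i_{\theta,b}f=f$.*

*Proof.* For continuous functions of compact support, (a) and (b) follow from bounded convergence. They extend to $L_1$ because the operators are contractions.

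For (c), the integral of $\Pi^i_{\theta_n,b_n}f$ over the strip where the $i$th coordinate lies in $[-T,T]$ is at most $2T/b_n$. So $(b_n)$ is bounded. Now reduce $\theta_n$ modulo $b_n$, pass to a convergent subsequence and use (b). ∎

Write $\Pi_n^1=\Pi^1_{X_{(1)},h_n}$ and $\Pi_n^2=\Pi^2_{Y_{(1)},w_n}$, and put

$$
V_n=\|f_n-\Pi^1_n\Pi^2_nf\|=\sum_{R\in\pi_n}|\mu_n(R)-\mu(R)| .
$$

**Lemma 5.** *For every $f$, $V_n\to0$ almost surely. If $X$ is bounded, then $V_n=O(a_n^{-1/2}+n^{-1/2}\log n)$ almost surely.*

*Proof.* Fix $T>0$. By Lemma 3(a), for large $n$ the columns meeting $[-T,T]$ are bounded by at most

$$
k_n=\left\lceil \frac{2Tn}{\kappa a_n\log n}\right\rceil+3
$$

vertical lines. Let $\mathcal A_n$ be the family of partitions made by at most $k_n$ vertical and $d_n+1$ horizontal lines. In the notation of Theorem A,

$$
m(\mathcal A_n)\le(k_n+1)(d_n+2),\qquad \Delta^*_{2n}(\mathcal A_n)\le(2n+1)^{k_n+d_n+1}.
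$$

So $m(\mathcal A_n)$ and $\log\Delta^*_{2n}(\mathcal A_n)$ are both $O(n/a_n+\log^2n)$. By Theorem A and the Borel–Cantelli lemma, the cells meeting $[-T,T]\times[Y_{(1)},Y_{(n)})$ contribute $O(a_n^{-1/2}+n^{-1/2}\log n)$ to $V_n$.

The other cells contribute at most

$$
(\mu+\mu_n)\{|x|>T\}+\frac1n+\mu\{y\notin[Y_{(1)},Y_{(n)})\}.
$$

The last term is $O(\log n/n)$ almost surely, because each of its two tails exceeds $2\log n/n$ with probability at most $n^{-2}$. The first term tends to $2P(|X|>T)$, and it vanishes if $|X|\le T$. Since $T$ is arbitrary, both claims follow. ∎

Since $\Pi^i_nf_n=f_n$, we have

$$
\tfrac12\max_{i=1,2}\|\Pi_n^if-f\|\le\|f_n-f\|\le V_n+\|\Pi^1_nf-f\|+\|\Pi^2_nf-f\| . \tag{7}
$$

The two axes can therefore be studied separately.

### 3.3 Bin length along the $x$ axis

**Lemma 6.** *$\Pi_n^1f\to f$ almost surely if and only if $\sum_ns_n(\varepsilon/a_n)<\infty$ for every $\varepsilon>0$. For $a_n=n^c$ this condition is equivalent to (1).*

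*Proof.* By Theorem 1, the series condition says exactly that $h_n\to0$ almost surely. It is thus sufficient by Lemma 4(a).

Conversely, suppose that $\Pi^1_nf\to f$ almost surely but $P(h_n\to0)<1$. By Lemma 4(c), $(h_n)$ is almost surely bounded, so $L_n\to0$ almost surely. The same lemma shows that $f_X$ is a.e. constant on the intervals of a lattice with some span $h>0$.

An interval of probability zero cannot lie between two intervals of positive probability, since then $L_n\ge h$ eventually. Nor can infinitely many intervals have positive probability. Their probabilities would tend to zero, and Lemma 3(b), applied to their middle thirds, would give $P(L_n\ge h/3)\ge\delta$ for infinitely many $n$.

Hence $f_X$ is supported on a bounded interval and is bounded away from zero there. So $Q$ is Lipschitz. Lemma 3(c) and (2) now give $h_n\to0$ almost surely, a contradiction.

Finally let $a_n=n^c$. With $T=(\varepsilon/(Q(v)-Q(u)))^{1/c}$,

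$$
\sum_{n\ge1}s_n(\varepsilon n^{-c})=\iint_{0<u<v<1}\ \sum_{n>T}n^2qe^{-nq}\,du\,dv .
$$

For $0<q<1$,

$$
C^{-1}q^{-2}e^{-Tq}\le\sum_{n>T}n^2qe^{-nq}\le Cq^{-2}e^{-Tq/2}.
$$

For the lower bound write $n=\lfloor T\rfloor+j$ and use $n\ge j$. For the upper bound use $e^{-nq}\le e^{-Tq/2}e^{-nq/2}$. Convergence for every $\varepsilon$ is therefore equivalent to (1). ∎

### 3.4 Bin length along the $y$ axis

The next lemma records two standard facts about extremes.

**Lemma 7.**

*(a) $w_n\to0$ almost surely if and only if $Ee^{t|Y|}<\infty$ for every $t>0$.*

*(b) Let $w>0$ and $G(y)=P(Y>y)$. Then $Y_{(n)}/\log_{10}n\to w$ almost surely if and only if $y^{-1}\log_{10}G(y)\to-1/w$ as $y\to\infty$.*

*Proof.* (a) We have $w_n\to0$ exactly when $|Y_n|/\log n\to0$. By the Borel–Cantelli lemmas, this holds almost surely exactly when $\sum_nP(|Y|>\varepsilon\log n)<\infty$ for every $\varepsilon>0$. That is the moment condition.

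(b) The tail condition gives $\sum_nG(w'\log_{10}n)<\infty$ for $w'>w$, and $\sum_n\exp(-nG(w'\log_{10}n))<\infty$ for $0<w'<w$. Almost sure convergence follows. Conversely, convergence forces $nG(w'\log_{10}n)$ to tend to $0$ for $w'>w$ and to $\infty$ for $0<w'<w$. Since $G$ is monotone, the tail condition follows. ∎

**Lemma 8.** *$\Pi_n^2f\to f$ almost surely if and only if either $Ee^{t|Y|}<\infty$ for every $t>0$, or $f$ is resonant.*

*Proof.* The lattice $Y_{(1)}+w_n\mathbb Z$ equals $Y_{(n)}+w_n\mathbb Z$, so we may replace $Y$ by $-Y$ when convenient. The moment condition is sufficient by Lemmas 7(a) and 4(a). If $f$ is resonant, then $Y_{(1)}\to y_0$, and $w_n\to w$ by Lemma 7(b). Lemma 4(b) then gives $\Pi_n^2f\to\Pi^2_{y_0,w}f=f$.

For the converse, suppose that $\Pi_n^2f\to f$ almost surely. By Lemma 4(c) and the Hewitt–Savage law, $w=\limsup w_n$ is a finite constant. If $w=0$, Lemma 7(a) applies. Assume $w>0$.

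*Step 1: the grid settles down.* By Lemma 4(c), $f=\Pi^2_{\theta,w}f$ for some $\theta$. So $f_Y$ is a step function. Being a density, it has at least two jump points $y_0$ and $y_1$. Every lattice on whose intervals $f_Y$ is constant contains both. Hence every positive limit point of $(w_n)$ has the form $|y_1-y_0|/k$ with $k$ an integer.

On the other hand, $w_{n+1}\ge w_nd_n/d_{n+1}$, so $\liminf(w_{n+1}-w_n)\ge0$. The limit points of $(w_n)$ therefore fill an interval. As they are countable, $w_n\to w$ almost surely.

Put $\phi_n=(y_0-Y_{(1)})/w_n$. Then

$$
\operatorname{dist}(\phi_n,\mathbb Z)\to0\quad\text{almost surely}. \tag{8}
$$

Otherwise Lemma 4(b), along a subsequence, would make $f_Y$ constant on the intervals of a lattice which misses $y_0$.

*Step 2: $Y$ is bounded on one side.* Suppose not. Write $Y_i=y_0+w(K_i+\zeta_i)$ with $K_i\in\mathbb Z$ and $\zeta_i\in[0,1)$. The $\zeta_i$ are independent, uniform, and independent of $(K_i)$. Put

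$$
\alpha_n=-\min_{i\le n}K_i,\qquad \beta_n=\max_{i\le n}K_i .
$$

Almost surely both tend to infinity and $(\alpha_n+\beta_n)/d_n\to1$. Condition on a sequence $(K_i)$ with these properties for which (8) holds with conditional probability one.

Since $\min(\alpha_n,\beta_n)$ increases infinitely often, there are infinitely many $n$ with

$$
\beta_{n-1}\le\alpha_{n-1}\quad\text{and}\quad\beta_n>\beta_{n-1},
$$

or infinitely many with $\alpha$ and $\beta$ exchanged. Consider the first case. At these times $Y_{(n)}=Y_n$ and $\frac12-o(1)\le\alpha_n/d_n\le1+o(1)$. Also $Y_{(1)}=y_0-w\tau$, where $\tau\in(\alpha_n-1,\alpha_n]$ depends only on $\zeta_1,\dots,\zeta_{n-1}$. Thus, for large $n$ of this kind,

$$
\phi_n=\frac{d_n\tau}{\tau+\beta_n+\zeta_n},\qquad \frac13\le\left|\frac{\partial\phi_n}{\partial\zeta_n}\right|\le2 .
$$

Given $\zeta_1,\dots,\zeta_{n-1}$, the variable $\phi_n$ has density at most 3 on an interval of length at most 2. So $\operatorname{dist}(\phi_n,\mathbb Z)\le1/24$ has conditional probability at most $1/2$. This contradicts (8).

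In the second case the same argument applies to

$$
d_n-\phi_n=\frac{d_n\tau'}{\tau'+\alpha_n-\zeta_n},\qquad \tau'=\frac{Y_{(n)}-y_0}{w}\in[\beta_n,\beta_n+1).
$$

*Step 3.* We may now assume that $Y$ is bounded below. The lower end of its support is a jump point of $f_Y$, and we take it as $y_0$. Since $w_n\to w$, we have $Y_{(n)}/\log_{10}n\to w$. Lemma 7(b) gives $G(y_0+kw)^{1/k}\to1/10$. Together with $f=\Pi^2_{y_0,w}f$, this shows that $f$ is resonant. ∎

### 3.5 $L_1$ consistency of the density estimate

Inequality (7) and Lemmas 5, 6 and 8 prove the main result. Its last assertion follows from the Hewitt–Savage law.

**Theorem 2.** *Let $f$ be any density on $\mathbb R^2$, and assume (2). Then $\|f_n-f\|\to0$ almost surely if and only if both of the following hold.*

**(C1)** *$\sum_ns_n(\varepsilon/a_n)<\infty$ for every $\varepsilon>0$.*

**(C2)** *Either $Ee^{t|Y|}<\infty$ for every $t>0$, or $f$ is resonant.*

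*For $a_n=n^c$ with $0<c<1$, condition (C1) is equivalent to (1). If (C1) or (C2) fails, then $\limsup\|f_n-f\|>0$ almost surely.* ∎

For a resonant density the height of the cells tends to $w>0$. Consistency in this case is therefore outside the scope of the theorem of Lugosi and Nobel.

## 4 Results for particular distributions

### 4.1 The multiplier $n^c$

**Corollary 1.** *Let $a_n=n^c$ with $0<c<1$.*

*(a) Condition (C1) forces the support of $X$ to be a compact interval.*

*(b) Suppose that the support is a compact interval, and that $P(X\in I)\ge b|I|^\beta$ for all its subintervals $I$, where $b,\beta>0$. If $c\beta<1$, then (C1) holds.*

*(c) If $X$ is $\mathrm{Beta}(\alpha_1,\alpha_2)$, then (C1) holds if and only if $c\max(\alpha_1,\alpha_2)<1$.*

*(d) Let $\lambda(u)=\log\log(100/u)$ and $\gamma\ge0$. If $Q$ is continuously differentiable with $Q'(u)\asymp u^{c-1}\lambda(u)^{-\gamma}$ on $(0,1)$, then (C1) holds if and only if $\gamma>c$.*

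*Proof.* (a) Condition (C1) gives $n^cL_n\to0$ almost surely. By Lemma 3(b),

$$
Q(v)-Q(u)=o(q^c)\qquad\text{as }q\to0\text{ with }q\le\min(u,1-v). \tag{9}
$$

So $Q$ is continuous. Summing (9) over the intervals $(2^{-j},2^{1-j})$ and their reflections shows that $Q$ is bounded.

(b) Here $Q(v)-Q(u)\le(q/b)^{1/\beta}$, so the integrand in (1) is bounded.

(c) Sufficiency is (b) with $\beta=\max(1,\alpha_1,\alpha_2)$. Since $Q(2q)-Q(q)\asymp q^{1/\alpha_1}$, (9) forces $c\alpha_1<1$. By symmetry it also forces $c\alpha_2<1$.

(d) Integration gives $Q(v)-Q(u)\asymp qv^{c-1}\lambda(v)^{-\gamma}$. Substitute $z=v/q$. Then (1) is equivalent to

$$
\int_0^1\int_1^\infty\exp\bigl(-tz^{(1-c)/c}\lambda(v)^{\gamma/c}\bigr)\,dz\,\frac{dv}v<\infty\qquad\text{for every }t>0 .
$$

The inner integral lies between $\exp(-2^{(1-c)/c}t\lambda^{\gamma/c})$ and $C_t\exp(-t\lambda^{\gamma/c}/2)$. So the condition is that $\int^\infty\exp(\lambda-t\lambda^{\gamma/c})\,d\lambda<\infty$ for every $t>0$, which means $\gamma>c$. ∎

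The theorem of Jain and Murthy is contained in the case $\beta=1$ of (b), with $Y$ bounded. Part (c) shows that smoothness on a compact support is not enough. With their choice $c=0.1$, the estimate is inconsistent for $f(x,y)=10x^9$ on the unit square.

MIDI uses the histogram together with the one obtained by exchanging the axes. By (a), both are strongly consistent exactly when the quantile functions of both $X$ and $Y$ satisfy (1).

### 4.2 Normal data

By Corollary 1(a), no value of $c$ gives consistency for normal data. A slower multiplier does. The scale below is that of the normal maximal spacing studied by Deheuvels (1985).

**Corollary 2.** *Let $f$ be a bivariate normal density, and assume (2). Then $f_n$ is strongly $L_1$ consistent if and only if $a_n=o(\sqrt{\log n}/\log\log n)$.*

*Proof.* Condition (C2) holds. With $\bar u=\min(u,1-u)$ we have $Q'(u)\asymp1/(\bar u\sqrt{\log(1/\bar u)})$.

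Let $r_n=M\log\log n/\sqrt{\log n}$. Pairs with $q>n^{-1/2}$ contribute at most $n^2e^{-\sqrt n}$ to $s_n(r_n)$. For large $n$, every other pair in $D(r_n)$ has $u<n^{-1/4}$ or $v>1-n^{-1/4}$. By symmetry we consider the first case. Then

$$
r_n<Q(v)-Q(u)\le C\log(v/u)/\sqrt{\log n}.
$$

For $M=2C$ this gives $u\le2q/\log^2n$, so these pairs contribute at most $4/(n\log^2n)$. Thus $\sum s_n(r_n)<\infty$. If $a_nr_n\to0$, then (C1) follows.

Conversely, suppose that $a_m\ge\eta\sqrt{\log m}/\log\log m$ for some $\eta>0$ and infinitely many $m$. For such an $m$, take

$$
m\le n\le m^2,\qquad \frac1n\le q\le\frac2n,\qquad u\le\frac1{n\sqrt{\log m}} .
$$

Then $Q(v)-Q(u)\ge C^{-1}\log\log m/\sqrt{\log m}>\varepsilon/a_n$, provided $\varepsilon<\eta/C$. Hence $s_n(\varepsilon/a_n)\ge e^{-2}/(n\sqrt{\log m})$. The sum over $m\le n\le m^2$ is at least $e^{-2}\sqrt{\log m}$, so (C1) fails. ∎

### 4.3 Rate of convergence for smooth densities

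**Corollary 3.** *Let $a_n=n^c$ with $0<c<1$. Let $f$ be positive and continuously differentiable on $[x_0,x_1]\times[y_0,y_1]$, and zero elsewhere. Then almost surely*

$$
(\log_{10}n)\,\|f_n-f\|\to\frac{y_1-y_0}{4}\int_{x_0}^{x_1}\!\!\int_{y_0}^{y_1}|\partial_yf|\,dy\,dx .
$$

*Proof.* By Lemmas 5 and 3(c),

$$
\|f_n-\Pi^2_nf\|\le V_n+\|\Pi^1_nf-f\|=O(n^{-c/2})+O(h_n)=o(1/\log n).
$$

The rows outside $[Y_{(1)},Y_{(n)})$ contribute to $\|\Pi_n^2f-f\|$ at most twice their probability, which is $O(\log n/n)$. On an inner row with midline $\bar y$,

$$
f-\Pi_n^2f=\partial_yf(x,\bar y)(y-\bar y)+o(w_n)
$$

uniformly for $x\in[x_0,x_1]$. The integral of $|y-\bar y|$ across the row is $w_n^2/4$. Summing over the rows gives

$$
\|\Pi^2_nf-f\|=\frac{w_n}4\Bigl(\iint|\partial_yf|+o(1)\Bigr).
$$

Finally, $w_n\log_{10}n\to y_1-y_0$. ∎

## 5 Conclusion and future work

The densities for which the maximal spacing histogram is strongly $L_1$ consistent have been determined completely. Along the spacing axis the criterion is a series test, which also decides the upper classes of the maximal spacing for every distribution. Along the other axis it is an exponential moment condition, with one exceptional family. For the smooth densities of Corollary 3, the leading error term comes from the logarithmic number of rows and does not depend on $c$.

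These results concern the density estimate, and no claim is made here about the limit of the index MIDI. A natural next question is whether Theorem 1 has an analogue for maximal spacings in higher dimensions. The proof of Lemma 2 uses the fact that two gaps are nested or disjoint, which fails there.

## 6 Table

**Table 1.** Strong $L_1$ consistency in some examples. The multiplier is $n^c$ except in the last row.

| Distribution | Consistent? |
|---|---|
| $X$ beta, $Y$ bounded or normal | exactly when $c\max(\alpha_1,\alpha_2)<1$ |
| Support of $X$ unbounded or disconnected | no |
| $X$ uniform, $Y$ exponential | no |
| $f=0.9\cdot10^{-\lfloor y\rfloor}$ on $[0,1]\times[0,\infty)$ | yes, although the cells do not shrink |
| Bivariate normal, multiplier $a_n$ | exactly when $a_n=o(\sqrt{\log n}/\log\log n)$ |

## References

Abou-Jaoude S (1976) Conditions nécessaires et suffisantes de convergence $L_1$ en probabilité de l'histogramme pour une densité. Ann Inst H Poincaré B 12:213–231

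Antonik A, Berred A, Malov SV (2013) Coverage problem revisited. arXiv:1306.5069

Barbe P (1992) Limiting distribution of the maximal spacing when the density function admits a positive minimum. Statist Probab Lett 14:53–60

Barndorff-Nielsen O (1961) On the rate of growth of the partial maxima of a sequence of independent identically distributed random variables. Math Scand 9:383–394

Broniatowski M, Deheuvels P, Devroye L (1989) On the relationship between stability of extreme order statistics and convergence of the maximum likelihood kernel density estimate. Ann Statist 17:1070–1086

Deheuvels P (1982) Strong limiting bounds for maximal uniform spacings. Ann Probab 10:1058–1065

Deheuvels P (1984) Strong limit theorems for maximal spacings from a general univariate distribution. Ann Probab 12:1181–1193

Deheuvels P (1985) The limiting behaviour of the maximal spacing generated by an i.i.d. sequence of Gaussian random variables. J Appl Probab 22:816–827

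Deheuvels P (1986) On the influence of the extremes of an i.i.d. sequence on the maximal spacings. Ann Probab 14:194–208

Devroye L (1981) Laws of the iterated logarithm for order statistics of uniform spacings. Ann Probab 9:860–867

Jain N, Murthy CA (2014) A new estimate of mutual information based measure of dependence between two variables: properties and fast implementation. arXiv:1411.2883

Janson S (1987) Maximal spacings in several dimensions. Ann Probab 15:274–280

Joag-Dev K, Proschan F (1983) Negative association of random variables with applications. Ann Statist 11:286–295

Klass MJ (1985) The Robbins–Siegmund series criterion for partial maxima. Ann Probab 13:1369–1370

Kochen S, Stone C (1964) A note on the Borel–Cantelli lemma. Illinois J Math 8:248–251

Lugosi G, Nobel A (1996) Consistency of data-driven histogram methods for density estimation and classification. Ann Statist 24:687–706

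Penrose MD (2026) Record times for coverage thresholds and maximal spacings. arXiv:2608.19104

Robbins H, Siegmund D (1972) On the law of the iterated logarithm for maxima and minima. Proc Sixth Berkeley Symp Math Statist Probab 3:51–70

## Appendix: Theorems of other authors

Let $\mathcal A$ be a family of finite Borel partitions of $\mathbb R^d$. Let $m(\mathcal A)$ be the largest number of cells in a member of $\mathcal A$. Let $\Delta_n^*(\mathcal A)$ be the largest number of different partitions which $\mathcal A$ induces on a set of $n$ points.

**Theorem A** (Lugosi and Nobel 1996, Lemma 1). *Let $\mu_n$ be the empirical measure of $n$ independent observations with law $\mu$. For every $n\ge1$ and $\varepsilon>0$,*

$$
P\Bigl(\sup_{\pi\in\mathcal A}\sum_{R\in\pi}|\mu_n(R)-\mu(R)|>\varepsilon\Bigr)\le4\,\Delta^*_{2n}(\mathcal A)\,2^{m(\mathcal A)}e^{-n\varepsilon^2/32}.
$$

**Theorem B** (Joag-Dev and Proschan 1983). *A multinomial vector $(N_1,\dots,N_k)$ is negatively associated. In particular, for every set $I$ of indices,*

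$$
P(N_i\ge1\text{ for all }i\in I)\le\prod_{i\in I}P(N_i\ge1).
$$
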